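# Critical Momentum Factors for the Steady State of Sign-Sign Adaptive Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This correspondence asks when the steady-state weights of the sign-sign algorithm with momentum factor $\alpha$ have a probability density. The input is i.i.d., symmetric, nonatomic and integrable, and the noise is i.i.d. and symmetric with a bounded positive density. Any $j$ taps of a delay line have a singular joint law, at every step size, if $|\alpha|\le\max(1/2,4^{-1/j})$. Above this value they have a joint density for all small step sizes, provided $\alpha$ avoids a fixed set of Hausdorff dimension zero. For independent input vectors the critical value is $1/2$ for every $j$. Outside the same exceptional set, the dimension of the steady-state law is also determined.**

## I. Introduction

The sign-sign algorithm replaces the input and the error in the LMS update by their signs. With momentum, its weight error $W_k\in\mathbb R^d$ obeys

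$$W_{k+1}=W_k+\mu S_k+\alpha(W_k-W_{k-1}),\qquad S_k=e_k\,\mathrm{sgn}(X_k),\tag{1}$$

where $e_k=-\mathrm{sgn}(X_k^TW_k+U_k)$, $X_k$ is the input vector, $U_k$ is the noise, $\mu>0$ and $0<|\alpha|<1$.

Sharma, Sethares and Bucklew [1] analyzed (1) for inputs with i.i.d. symmetric components. They found a Gaussian small-step limit in which $\alpha$ enters only through $\gamma=\mu/(1-\alpha)$. Later analyses of momentum, such as [2] and [3], also establish rescaling equivalences and Gaussian limits. Such limits do not say whether the weights have a density. Without momentum they do not, because they move on a lattice. How much momentum produces a density, and does a longer filter need more?

If $W_{-1}=W_0$, then (1) is equivalent to

$$W_k=Z_k-\gamma\sum_{j=1}^k\alpha^jS_{k-j},\qquad Z_k=W_0+\gamma\sum_{j<k}S_j.\tag{2}$$

Thus the weights are a lattice point plus a random power series. For independent fair scalar signs, this series is a Bernoulli convolution. Solomyak [4] proved that it has a density for almost every $\alpha\in(1/2,1)$, and Shmerkin [5] showed that the exceptions have dimension zero. Dimension formulas for independent scalar digits now hold without separation assumptions [6], [7].

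For dependent scalar digits, the closest results are the dimension formula of Jordan and Rapaport [8] and the theorem of Bárány, Simon, Solomyak and Śpiewak [9]. The latter gives absolute continuity for Gibbs digits above the entropy threshold, for almost every parameter in an interval of transversality. These results do not cover (2). Its digits are vectors, they are fed back through an unbounded state, and the delay line ties their components together.

The present correspondence finds the critical momentum for every set of taps. Section II states the results. Section III constructs the steady state, and Section IV computes the critical values. The technical result on power series is proved in the Appendix.

## II. Sign-Sign Adaptation with Momentum

Number the taps $0,\dots,d-1$ and assume the following.

H1) $X_k=[x_{mk},x_{mk-1},\dots,x_{mk-d+1}]^T$, where $1\le m\le d$. The $x_n$ are i.i.d. and symmetric, with no atoms and $E|x_n|<\infty$.

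H2) The $U_k$ are i.i.d., symmetric and independent of the input, with a bounded, strictly positive density.

H3) $W_{-1}=W_0$ is deterministic, and the $d-m$ samples already in the line at time $0$ are fixed nonzero numbers.

The ordinary tapped delay line is $m=1$. Independent input vectors correspond to $m=d$, and fractionally spaced filters lie in between.

Section III shows that, with probability one (w.p. 1), the empirical distribution of $W_0,\dots,W_n$ converges weakly to a nonrandom law $\nu$. Let $\nu_I$ be its marginal on a nonempty set $I$ of taps. We write $\dim\nu_I=D$ if $\nu_I$ is carried by a set of Hausdorff dimension $D$ and gives no mass to sets of smaller dimension. Logarithms are natural, and $\chi=\log(1/|\alpha|)$.

For a set $J$ of taps, let $r(J)$ be the number of residues modulo $m$ that occur in $J$, plus one if some residue is repeated. Define

$$\alpha_I=\max_{\emptyset\ne J\subset I}2^{-r(J)/|J|},\qquad D_I=\min_{J\subset I}\Big\{|I|-|J|+\frac{r(J)\log2}{\chi}\Big\}.$$

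The Appendix constructs a set $\mathcal E\subset(-1,1)$ of Hausdorff dimension zero, which includes the algebraic numbers in this interval. It does not depend on the filter, the step size or the signals.

**Theorem 1:** Assume H1–H3.

1. For all $\alpha$ and $\mu$, $\nu_I$ is carried by a set of dimension at most $D_I$. If $|\alpha|\le\alpha_I$, it is singular with respect to Lebesgue measure.
2. If $\alpha\notin\mathcal E$, then $\dim\nu_I\to D_I$ as $\mu\to0$.
3. If $\alpha\notin\mathcal E$ and $|\alpha|>\alpha_I$, then $\nu_I$ has a density for all $\mu\le\mu_0$. One $\mu_0>0$ serves for all such $\alpha$ with $|\alpha|$ in a given compact subset of $(\alpha_I,1)$.

For $j\ge2$ taps of an ordinary delay line, these formulas become

$$\alpha_I=4^{-1/j},\qquad D_I=\min\{j,\ (\log4)/\chi\}.$$

For a single tap, or for independent input vectors, $\alpha_I=1/2$. Hence the usual independence assumption gives the wrong threshold for three or more taps.

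Theorem 1 rests on a criterion that holds at every step size. Let $F(z)$ be a matrix of integer polynomials with $|I|$ columns, that is, a bank of FIR filters. Its rank is taken over $\mathbb Q(z)$. With $H$ denoting Shannon entropy, its output entropy rate is

$$h(F)=\lim_{n\to\infty}\frac1nH\Big(F(z)\sum_{j<n}S^I_{n-1-j}z^j\Big).$$

Put $h_*=\inf_{F\ne0}h(F)/\mathrm{rank}\,F$.

**Theorem 2:** Assume H1–H3 and let $\mu>0$. For all $\alpha$ and $F$, $\nu_I$ is carried by a set of dimension at most $|I|-\mathrm{rank}\,F(\alpha)+h(F)/\chi$. If $\alpha\notin\mathcal E$, then

$$\dim\nu_I=\inf_F\{|I|-\mathrm{rank}\,F+h(F)/\chi\},$$

where $F=0$ is allowed. In that case $\nu_I$ has a density if $h_*>\chi$ and is singular if $h_*<\chi$.

*Example 1:* Let $m=1$ and $d\ge7$. Take $\alpha\notin\mathcal E$ near $0.8$ and $\mu$ small. Every six taps have a joint density, but no seven taps do. The whole weight vector lives on a set of dimension about $6.2$, however long the filter is. A 32-tap filter cannot have a joint density unless $|\alpha|>0.957$.

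*Example 2:* Let $m=4$ and $d=11$. Counting the entropy of all the taps suggests the threshold $2^{-5/11}$. The true threshold is the larger number $2^{-4/9}$, set by the nine taps other than $3$ and $7$.

## III. Regeneration of the Update Signs

Below, $c$ and $C$ are positive constants that may change from line to line.

**Lemma 1:** The quantity $M(\mu)=\limsup_n n^{-1}\sum_{k<n}E|Z_k|$ is finite. It tends to zero as $\mu\to0$, uniformly for $|\alpha|\le\alpha^*<1$.

*Proof:* Let $(X,U)$ have the law of $(X_k,U_k)$ for $k\ge d$. By symmetry,

$$g(w):=E[w^T\mathrm{sgn}(X)\,\mathrm{sgn}(X^Tw+U)]=\sum_i|w_i|\,P\Big(\Big|U+\sum_{j\ne i}w_jX^j\Big|<|w_iX^i|\Big).$$

Choose $0<b_1<b_2$ so that $|x_n|\le b_1$ and $|x_n|\ge b_2$ both have positive probability. Let $|w_i|$ be maximal. If $|X^j|\le b_1$ for all $j\ne i$, some choice of their signs gives $|\sum_{j\ne i}w_jX^j|\le b_1|w_i|$. Requiring also that $|X^i|\ge b_2$ and that $|U|$ be small shows, for each $t>0$, that $g(w)\ge c_t|w|$ whenever $|w|\ge t$.

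By (2), $W_k$ and $Z_k$ lie within $c_0\mu$ of $Z_{k-d}$, which is independent of $(X_k,U_k)$. Given $Z_{k-d}=w$, replacing $W_k$ by $w$ changes $e_k$ with probability at most

$$\psi(w)=P(|X^Tw+U|\le c_0\mu|X|).$$

We have $\psi\le C\mu$. Also $\psi(w)\to0$ as $|w|\to\infty$, because $X^Tu\ne0$ w.p. 1 for each unit vector $u$. Expanding $E|Z_{k+1}|^2-E|Z_k|^2$ and summing gives

$$\limsup_n\frac1n\sum_{k<n}E\big[g(Z_k)-2\sqrt d\,|Z_k|\psi(Z_k)\big]\le C\mu.$$

For fixed $\mu$, the bracket is at least $c|Z_k|-C$, so $M(\mu)<\infty$. For fixed $t$ and small $\mu$, it is at least $c_t(|Z_k|/2-t)$. Then $M(\mu)\le2t+C\mu/c_t$. ∎

The next construction uses regeneration times that look into the future, as in [10].

**Lemma 2:** There are random times $t_0<t_1<\cdots$ with $Z_{t_i}=Z_0$ such that the cycles $(S_{t_{i-1}},\dots,S_{t_i-1})$ are i.i.d. words of finite mean length.

*Proof:* The *data* at time $k$ are $U_k$ and the $m$ new samples. The *state* consists of $Z_k$, $W_k-Z_k$ and the $d-m$ old samples. Choose $b$ that bounds the initial samples and satisfies $P(|x_n|\le b)>0$. Let $\mathcal C$ be the set of states in which

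- $Z=Z_0$;
- $\|W-Z\|_\infty\le\gamma|\alpha|/(1-|\alpha|)$, a bound that the recursion preserves;
- the old samples are bounded by $b$ and have their initial signs.

Let $A_k$ be the event that all trajectories started in $\mathcal C$ at time $k$ produce the same $e_k,e_{k+1},\dots$. It depends only on the data from time $k$ on. Call $k$ a regeneration time if the actual state is in $\mathcal C$ and $A_k$ occurs.

First, $P(A_0)>0$. Force agreement for $k_0\ge d$ steps by taking samples bounded by $b$ and large $|U_k|$. Trajectories that agree before time $k$ have weights within $C|\alpha|^k$ of each other. By H2, a first disagreement at $k\ge k_0$ therefore has conditional probability at most $C|\alpha|^k$, with $C$ independent of $k_0$. These bounds sum to less than one for large $k_0$.

Next, every reachable state can return to $\mathcal C$. Feed in samples until the line has its initial signs. Then repeat the whole sequence of input signs from time $0$, with every $e_k$ reversed. This cancels the displacement of $Z$.

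Among states with $Z$ and the old samples bounded by $R$, there are finitely many reachable pairs of $Z$ and sample signs. Fix one return sequence for each pair. Samples bounded by $b$, together with large noise values, realize it with probability bounded below. So from these states a regeneration occurs within a bounded time with probability at least $c_R>0$.

By Lemma 1 and Fatou's lemma, w.p. 1 these states recur for some $R$. Lévy's zero-one law then gives infinitely many regenerations. Lemma 1 also shows that the expected number of regenerations before time $n$ is at least $cn$ for large $n$.

Finally, suppose that $k$ is a regeneration time and that the state was in $\mathcal C$ at time $j<k$. Then $A_j$ occurs exactly when the trajectories from $\mathcal C$ agree on $[j,k)$, because in that case all of them are in $\mathcal C$ at time $k$. Thus $\{t_i=k\}$ is the intersection of $A_k$ with an event determined by earlier data.

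It follows that the data from $t_i$ on have law $P(\cdot\mid A_0)$, independently of the earlier cycles. The later cycles are a fixed function of those data, so the cycles are i.i.d. The elementary renewal theorem makes their mean length finite. ∎

Reverse independent cycles, concatenate them into $s_0,s_1,\dots$, and put

$$Y=\sum_{j\ge0}\alpha^js_j.\tag{3}$$

By (2), the weight $i$ steps into a cycle is $w-\gamma\alpha^{i+1}Y'$. Here $w$ is determined by the first $i$ update vectors of that cycle, and $Y'$ is the series formed from the earlier ones. The ergodic theorem for i.i.d. cycles now shows that $\nu$ exists. It also shows that $\nu$ is a countable mixture of laws of the form $w-\gamma\alpha^{i+1}Y$. Hence Theorem 2 is a statement about $Y^I$, and it is proved as such in the Appendix.

## IV. Application to Delay-Line Inputs

We now deduce Theorem 1 from Theorem 2.

### A. The Upper Bound

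A single tap has entropy rate strictly below $\log2$. To see this, cut its signs into windows of length $n_0$. The sum $\Sigma$ over a window is an increment of $Z^i/\gamma$. Since $\Sigma$ is an integer, $H(\Sigma)\le E|\Sigma|+C$. At most $2^{n_0}/\sqrt{n_0}$ words have a given sum. Averaging over the offset of the windows gives

$$n_0\,h(S^i)\le 2M(\mu)/\gamma+C+n_0\log2-\tfrac12\log n_0,$$

and the claim follows for large $n_0$.

For $i\in J$, the sequence $S^J$ is determined by $S^i$ and $r(J)-1$ further binary sequences. If a residue is repeated, use the input signs in the residue classes that occur. Otherwise use the other taps. Hence $h(S^J)<r(J)\log2$ for nonempty $J$. Taking $F$ to select the taps in $J$ proves part 1, including the case $|\alpha|=\alpha_I$.

### B. The Lower Bound

Let $\bar S_k=-\mathrm{sgn}(U_k)\,\mathrm{sgn}(X_k)$. For $k\ge d$,

$$P(S_k\ne\bar S_k)\le P\big(|U_k|\le|X_k|(|Z_{k-d}|+c_0\mu)\big)\le C(E|Z_{k-d}|+\mu).\tag{4}$$

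By Lemma 1 and the concavity of entropy, $S-\bar S$ has entropy rate at most some $\delta(\mu)$ that tends to zero. Let $\bar h(F)$ be defined like $h(F)$, using $\bar S$ and a lower limit. By linearity,

$$h(F)\ge\bar h(F)-\delta(\mu)\quad\text{for every }F.\tag{5}$$

It remains to show that no filter bank does better than one that merely selects taps.

**Lemma 3:** For every $\kappa>0$ and every $F$,

$$\bar h(F)-\kappa\,\mathrm{rank}\,F\ge\min_{J\subset I}\{r(J)\log2-\kappa|J|\}.$$

*Proof:* Take independent fair signs $a_k$, $k\in\mathbb Z/n\mathbb Z$, and $\sigma_l$, $l\in\mathbb Z/mn\mathbb Z$, with $n>d$. The array $(a_k\sigma_{mk-i})_{k,\,i\in I}$ can be coupled with $(\bar S_k^I)_{k<n}$ so that they differ in at most $d$ time steps.

For a space $\Lambda$ of linear functionals of the array, let $H(\Lambda)$ be the entropy of their joint values. Put $\phi(\Lambda)=H(\Lambda)-\kappa\dim\Lambda$. This function takes finitely many values and satisfies

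$$\phi(\Lambda+\Lambda')+\phi(\Lambda\cap\Lambda')\le\phi(\Lambda)+\phi(\Lambda').$$

Its minimizers are therefore closed under sums. As in the Harder–Narasimhan argument, there is a unique largest minimizer, and it is invariant under every linear symmetry of the law of the array.

Changing the sign of an $a_k$ or a $\sigma_l$ is such a symmetry. The group of these changes acts on the entries by distinct characters, so the largest minimizer is spanned by entries. Invariance under the cyclic shift then shows that it is spanned by all entries from some set $J$ of taps.

View those entries as edges between $a_k$ and $\sigma_{mk-i}$. Their entropy is $\log2$ times the number of vertices minus the number of components. If no residue is repeated, the graph consists of stars and the entropy is $n|J|\log2$. Otherwise it has $nr(J)$ vertices and at most $d$ components. Thus, for every $\Lambda$,

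$$\phi(\Lambda)\ge n\min_J\{r(J)\log2-\kappa|J|\}-d\log2.$$

The coefficients of the output of $F$ span a space of dimension at least $n\,\mathrm{rank}\,F$, as one sees by restricting to a nonsingular square submatrix. Divide by $n$ and let $n\to\infty$. ∎

With $\kappa=\chi$, Lemma 3, (5) and Theorem 2 give $\dim\nu_I\ge D_I-\delta(\mu)/\chi$. This proves part 2. With $\kappa=\log(1/\alpha_I)$, they give $h_*\ge\log(1/\alpha_I)-\delta(\mu)$. This proves part 3 and completes the proof of Theorem 1.

*Example 3:* An exceptional set is unavoidable. For $\alpha=(\sqrt5-1)/2>1/2$, Garsia [11] showed that the sums $\sum_{j<n}\pm\alpha^j$ with independent fair signs have entropy rate below $\chi$. By the argument for (5), the same is true of each tap when $\mu$ is small. Appendix A, applied to the numbers $P_N(\alpha)$, then shows that each tap is singular.

*Example 4:* Even when the density exists, the Gaussian limit of [1] does not hold in total variation. By (2) and (4), the steady-state mean of $\exp(2\pi\sqrt{-1}\,(W^i-W_0^i)/\gamma)$ tends to $\prod_{j\ge1}\cos(2\pi\alpha^j)$ as $\mu\to0$. This product is nonzero for $\alpha\notin\mathcal E$. Under a Gaussian law with variance of order $\mu$, the same mean tends to zero.

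## V. Conclusions

Under H1–H3, the critical momentum for a steady-state density was found for every set of taps, for small step sizes and outside a set of dimension zero. It depends on the length of the filter and on how many samples successive input vectors share. Colored inputs, the borderline case $h_*=\chi$ of Theorem 2, and the existence of densities at algebraic $\alpha$ are not settled here.

## Appendix: Proof of Theorem 2

Here $d$ stands for $|I|$, and $k$ denotes a rank. Let $T_N$ be the total length of the first $N$ words in (3). Put $\ell=ET_1$ and $P_N=\sum_{j<T_N}s_jz^j$.

### A. Upper Bound on the Dimension

The sequence $H(T_N,FP_N)$ is subadditive, and $H(T_N)\le\log(eN\ell)$. A window of $N$ cycles and a window of $\lfloor N\ell\rfloor$ steps differ in $o(N)$ signs on average. Hence the limit defining $h(F)$ exists, and

$$h(F)=\inf_N\frac{H(T_N,FP_N)}{N\ell}.\tag{6}$$

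Group the words $N$ at a time. By the strong law, the first $n$ observed values of $(T_N,FP_N)$ have probability $\exp(-nH(T_N,FP_N)+o(n))$. They determine $F(\alpha)Y$ to within $\exp(-nN\ell\chi+o(n))$. So $F(\alpha)Y$ is carried by a set of dimension at most $h(F)/\chi$. Taking its preimage under $F(\alpha)$ proves the first assertion of Theorem 2.

### B. The Exceptional Set

Let $\mathcal E$ consist of the algebraic numbers and the exceptions to the next two lemmas.

**Lemma 4:** Outside a set of $\alpha$ of dimension zero, the following holds for each $d$ and all large $n$. Let $p\ne0$ be a determinant of order at most $d$ whose entries are integer polynomials of degree at most $n$ with coefficients in $[-2,2]$. Then $|p(\alpha)|\ge\exp(-n\log^2n)$.

*Proof:* Keep $|\alpha|$ in a compact subset of $(0,u)$, where $u<1$. On the unit circle, $|p|\le n^C$. Dividing by a power of $z$ and using Jensen's formula shows that $p$ has $O(\log n)$ nonzero roots in $|z|\le u$. Therefore

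$$|p(\alpha)|\ge e^{-Cn}\min(1,\rho)^{C\log n},$$

where $\rho$ is the distance from $\alpha$ to the nearest root. A violation forces $\rho\le e^{-cn\log n}$. All these polynomials together have only $e^{O(n)}$ roots, so the set of $\alpha$ with infinitely many violations has dimension zero. ∎

Call $\mathcal J\subset\mathbb N$ *well spread* if the union of its gaps of length at least $K$ has upper density tending to zero as $K\to\infty$. A renewal sequence with finite mean gap is well spread w.p. 1. Write $\|\cdot\|$ for the distance to $\mathbb Z$. The next lemma is a version of the Erdős–Kahane argument (see [5], [12]) that is uniform in $\mathcal J$.

**Lemma 5:** Outside a set of $\alpha$ of dimension zero, each well spread $\mathcal J$ admits $\delta>0$ with the following property. For all real $u$ with $|u|$ large, $\|u\alpha^j\|\ge\delta$ for at least $\delta\log|u|$ indices $j\in\mathcal J$.

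*Proof:* Let $\theta=1/|\alpha|\in[a,b]\subset(1,\infty)$. Write $|u|=t\theta^n$ with $1\le t\le b$, so that $\|u\alpha^j\|=\|t\theta^{n-j}\|$. Cut $[0,n)$ into $\lfloor n/K\rfloor$ windows of length $K$, and put $\delta_K=(100Kb^{3K})^{-1}$.

Let $E(\epsilon,K)$ be the set of $\theta$ for which, for infinitely many $n$ and some $t=t(n)$, all but $\epsilon n/K$ windows contain an $i$ with $\|t\theta^i\|<\delta_K$. For large $K$ and then large $n$, at most $\epsilon n/(2K)$ windows miss $n-\mathcal J$. So an exceptional $\theta$ belongs to $E(\epsilon,K)$ for every $\epsilon$ and all large $K$.

To cover $E(\epsilon,K)$, choose one such $i$ in each good window and record the integer nearest to $t\theta^i$. There are at most $(K+1)^{n/K}$ choices of indices.

Let $i<i'<i''$ be consecutive chosen indices, and put $g=i''-i$. Compare two sequences $y_j=t\theta^j$ and $y_j'=t'\theta'^j$ that have the same integers at $i$ and $i'$. Let $y=\max(y_i,y_i')$. The affine function $j\mapsto\log(y_j/y'_j)$ is at most $4\delta_K/y$ in absolute value at $i$ and $i'$. Hence

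$$|y_{i''}-y'_{i''}|\le12\delta_Kgb^g.$$

The third integer is therefore determined if $g\le3K$, and it has at most $(2b)^g$ possible values in any case.

A triple that skips $s\ge1$ bad windows has $g\le4sK$, and each bad window is skipped by at most two triples. The first two indices are at most $\epsilon n+2K$. So there are at most $C(K+1)^{n/K}(2b)^{10\epsilon n}$ records. The last two integers of a record determine $\theta$ to within $Ca^{-(1-\epsilon)n}$. Thus

$$\dim E(\epsilon,K)\le\frac{10\epsilon\log(2b)+K^{-1}\log(K+1)}{(1-\epsilon)\log a}.$$

Let $K\to\infty$ and then $\epsilon\to0$. ∎

### C. Lower Bound on the Dimension

Consider, more generally, i.i.d. labeled words with digits in $\{-1,0,1\}^d$ and finite mean length $\ell$. The labels take countably many values and determine the lengths. Write $\omega$ for the sequence of labels, and define $T_N$, $P_N$ and $Y$ as before. Given $\omega$, the words are independent.

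**Lemma 6:** Let $\alpha\notin\mathcal E$ and $\eta_0=0$. Suppose that $H(FP_N\mid\omega)\ge N\ell\eta_k$ for all $N$ and all $F$ of rank $k$, for $1\le k\le d$. Then, w.p. 1, the law of $Y$ given $\omega$ gives no mass to sets of dimension less than $\min_{0\le k\le d}(d-k+\eta_k/\chi)$.

The proof uses Hochman's idea of saturation along a subspace [13], and the accumulation of small contributions over many scales as in [14] and [6].

*Proof: Step 1 (Entropy at a scale).* Let $\mathsf H(R;t)$ be the mutual information between a random vector $R$ and $R$ plus independent Gaussian noise of covariance $t^2$ times the identity. We use two facts.

- It differs by $O(1)$ from the entropy of the cube containing $R$ in any grid of side $t$. In particular, perturbing $R$ by $O(t)$ changes it by $O(1)$.
- For $t\le t'$, the difference $\mathsf H(R;t)-\mathsf H(R;t')$ is nonnegative, and conditioning cannot increase its average. Both statements follow from the data processing inequality.

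Let $\xi_i(z)$ be the polynomial of word $i$, and set $Q_N=\sum_{i\le N}\alpha^{-T_i}\xi_i(\alpha)$. Then $Q_N=\alpha^{-T_N}P_N^*(\alpha)$, where $P_N^*$ is $P_N$ with the order of the words reversed. For an orthogonal projection $\pi$, put $f_\pi(N)=\mathsf H(\pi Q_N;1\mid\omega)$.

Fix $b$ and let $\rho=|\alpha|^{-T_b}$. We have $Q_{b+N}=Q_b+\alpha^{-T_b}Q_N'$, where $Q_N'$ is an independent copy of $Q_N$ and $|Q_b|\le C\rho$. Hence

$$f_\pi(b+N)-f_\pi(N)=\mathsf H(\pi Q_{b+N};1\mid\omega)-\mathsf H(\pi Q_{b+N};\rho\mid\omega)+O(1).\tag{7}$$

Conditioning on $Q_N'$ bounds the right side below by $f_\pi(b)-O(1)$. By superadditivity, $\Delta(\pi)=\lim_N f_\pi(N)/(N\ell\chi)$ exists.

Steps 2–4 prove the following alternative. If $\pi$ has rank $k\ge1$ and $\Delta(\pi)<\eta_k/\chi$, then

$$\Delta(\pi)\ge1+\Delta(\pi')\quad\text{for some }\pi'\text{ of rank }k-1.\tag{8}$$

*Step 2 (Close pairs).* For large $N$, let $n=\lceil2N\ell\rceil$. Put $R=\pi Q_N$ if $T_N\le n$, and $R=0$ otherwise.

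Consider the integer polynomial vectors $G$ of degree at most $n$, with coefficients in $[-2,2]$, that satisfy $|\pi G(\alpha)|\le\exp(-2n\log^2n)$. If $d-k+1$ of them were independent over $\mathbb Q(z)$, some minor of that order would be a nonzero polynomial. Its value at $\alpha$ would be $O(\exp(-2n\log^2n))$, because the vectors $G(\alpha)$ are bounded and lie that close to $\ker\pi$. This contradicts Lemma 4. So some $F$ of rank $k$ annihilates all such $G$.

Shift the dyadic grids in the range of $\pi$ by one independent vector, uniform on the unit cube. All entropies in this step are conditional on $\omega$ and the shift. When $T_N\le n$, the cube of level $j_1=\lceil3n\log^2n\rceil$ containing $R$ determines $FP_N^*$. Since $E[T_N;T_N>n]=o(N)$, this cube has entropy at least $N\ell\eta_k-o(N)$.

The cube of level $j_0=\lfloor cn\rfloor$ has entropy at most $f_\pi(N)+kj_0\log2+O(1)$. For small $c$, the levels between $j_0$ and $j_1$ therefore add entropy at least $c'n$, where $c'>0$.

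For each level $j$, draw a second string of $N$ words, conditionally i.i.d. with the first given the labels, the shift and the cube of level $j$. Call its value $R'$. Let $q_j$ be the probability that $R$ and $R'$ lie in different cubes of level $j+1$. By Fano's inequality, this level adds entropy at most $q_j\log(2^ke/q_j)$.

Levels with $q_j<q:=\log^{-3}n$ contribute $o(n)$ in total. The remaining levels satisfy

$$\sum q_j\ge cn/\log\log n.$$

For a suitable $c$, the random shift puts $R$ within $cq2^{-j}$ of a face of the grid of level $j+1$ with probability at most $q/2$. So, at each remaining level, $cq2^{-j}\le|R-R'|\le\sqrt k\,2^{-j}$ with probability at least $q_j/2$.

Let $g$ be the greatest common divisor of the possible word lengths. By pigeonholing, there is a multiple $\tau=j\log2/\chi+O(\log\log n)$ of $g$ such that $V=\alpha^{-\tau}(R-R')$ satisfies

$$P(1\le|V|\le|\alpha|^{-g})\ge cq_j/\log\log n.\tag{9}$$

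Keep only the levels in the best residue class modulo $\lceil Cn\rceil$, with $C$ large. Their positions $\tau$ lie in $[cn,Cn\log^2n]$ and are more than $n$ apart. Their probabilities in (9) sum to at least $c/(\log\log n)^2$.

Do this for $N=2^{s^2}$ and all large $s$. We obtain an infinite list of *trials* $(\tau_i,N_i,n_i,V_i)$ with disjoint intervals $[\tau_i,\tau_i+n_i]$. The probabilities in (9) have infinite sum, since $\sum_s(\log s)^{-2}=\infty$. By compactness, there is a vector $v$ in the range of $\pi$, with $1\le|v|\le|\alpha|^{-g}$, such that

$$\sum_iP(|V_i-v|\le\epsilon)=\infty\quad\text{for every }\epsilon>0.$$

*Step 3 (Placing the pairs).* Call trial $i$ *live* if, for some $s$, $T_s=\tau_i$ and $T_{s+N_i}-T_s\le n_i$. Live trials involve disjoint groups of words.

Given $\omega$, generate the group of each live trial by drawing its pair of strings, conditionally on the labels of that group, and selecting one string with a fair coin. This preserves the law of the words. Changing the coin changes $\pi Q_N$ by $\pm V_i$ whenever the first $N$ words include the group.

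Fix $\epsilon<1$. Let $p_i(\omega)$ be the conditional probability that trial $i$ is live and $|V_i-v|\le\epsilon$. Let $m_i$ be the probability of this inequality in Step 2. Then

$$Ep_i=P(\tau_i\in\{T_s\})\,m_i,\qquad Ep_ip_{i'}\le m_{i'}Ep_i\quad(i<i').$$

The renewal theorem gives $P(\tau_i\in\{T_s\})\to g/\ell$. By the Paley–Zygmund inequality, $\sum p_i=\infty$ with positive probability. Permuting finitely many labels changes only finitely many $p_i$, so the Hewitt–Savage law makes this probability one. Given $\omega$, the trials are independent. By the Borel–Cantelli lemma, w.p. 1 infinitely many live trials satisfy $|V_i-v|\le\epsilon$.

*Step 4 (Gaining a dimension).* Fix $b$, and use the construction of Step 3 only for trials with $\tau_i\ge T_b$. Let $M=\lceil\rho^2\rceil$, and select the first $M$ such live trials with $|V_i-v|\le1/M$. In (7), condition on everything except their coins and the first $b$ words.

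For all sufficiently large $N$, w.p. 1, these trials lie among the first $b+N$ words. Up to a translation, the conditional vector is then

$$\pi Q_b+Bv+O(1),$$

where $B$ is an independent binomial$(M,1/2)$ variable. Its variance is $O(\rho^2)$, so its entropy at scale $\rho$ is $O(1)$.

Let $\pi'$ project onto the orthogonal complement of $v$ in the range of $\pi$, and use a grid aligned with $v$. The entropy at scale $1$ is at least that of $\pi'Q_b$ plus $H(B)-O(1)$. Moreover, $H(B)\ge\log\rho-O(1)$. Fatou's lemma gives

$$\liminf_N[f_\pi(b+N)-f_\pi(N)]\ge f_{\pi'}(b)+b\ell\chi-O(1),$$

with a constant independent of $b$. The left side is at most $b\ell\chi\Delta(\pi)$. Letting $b\to\infty$ proves (8). Induction on the rank now yields

$$\Delta(\mathrm{id})\ge\min_{0\le k\le d}(d-k+\eta_k/\chi).$$

*Step 5 (Hausdorff dimension).* Group the words $N$ at a time, and write $Y=\sum_{i\ge1}\alpha^{T_{iN}}Q^{(i)}$. The $Q^{(i)}$ are i.i.d. copies of $Q_N$. Let $\Gamma_i\in\mathbb Z^d$ be the integer part of $Q^{(i)}$.

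Given $\omega$, first draw a representative of $Q^{(i)}$ for each possible value of $\Gamma_i$, from the corresponding conditional law. Then draw $\Gamma_i$ independently. Condition on the representatives and on the residues of the $\Gamma_i$ modulo a large constant that does not depend on $N$.

Two outcomes that first differ at $\Gamma_i$ now give points more than $|\alpha|^{T_{iN}}$ apart. Hence the conditional mass of the ball of this radius about $Y$ is at most the product of the conditional probabilities of $\Gamma_1,\dots,\Gamma_i$. By the strong law, the lower local dimension is at least $(f_{\mathrm{id}}(N)-O(1))/(N\ell\chi)$.

These conditional laws therefore give no mass to sets of smaller dimension. The same holds for their mixture, which is the law of $Y$ given $\omega$. Let $N\to\infty$. ∎

### D. Completion of the Proof

We use the splitting of [5] and [12]. Let $\alpha\notin\mathcal E$. Group the original cycles $K$ at a time, and let $\omega$ record the lengths of the groups. Write $Y=Y_1+Y_2$, where $Y_2$ contains every $K$th group. Given $\omega$, the two parts are independent.

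The series $Y_1$ has the form considered in Lemma 6. Each of its words consists of $K$ groups, the last replaced by zeros, and is labeled by their $K$ lengths. Such a word has mean length $K^2\ell$. Its label and deleted digits have total entropy at most $K\log(eK\ell)+Kd\ell\log2$. By (6), Lemma 6 applies with

$$\eta_k=\inf_{\mathrm{rank}\,F=k}h(F)-O(K^{-1}\log K),\qquad 1\le k\le d.$$

Adding the conditionally independent vector $Y_2$ preserves the conclusion of that lemma. Letting $K\to\infty$ and using Appendix A proves the dimension formula. If $h_*<\chi$, this dimension is less than $d$, so the law is singular.

Now suppose $h_*>\chi$, and fix $K$ large. The conditional law of $Y_1$ then gives no mass to sets of dimension less than $d$.

Differences between possible values of $P_K$ from groups of equal length span $\mathbb Q(z)^d$. Otherwise some $F$ of rank one would satisfy $H(T_K,FP_K)=H(T_K)<K\ell h_*$, contrary to (6). Choose independent differences $G_1,\dots,G_d$. Since $\alpha$ is transcendental, each frequency $\zeta$ satisfies $|\zeta^TG_s(\alpha)|\ge c|\zeta|$ for some $s$.

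Consider a group in $Y_2$ that starts at position $j$ and has the length associated with $G_s$. It contributes to $E[\exp(2\pi\sqrt{-1}\,\zeta^TY_2)\mid\omega]$ a factor of modulus at most

$$1-c\,\|\alpha^j\zeta^TG_s(\alpha)\|^2.$$

These positions form a delayed renewal sequence with finite mean gap. By Lemma 5, w.p. 1 the conditional Fourier transform of $Y_2$ is $O(|\zeta|^{-\epsilon})$ for some $\epsilon=\epsilon(\omega)\in(0,d)$.

A measure that gives no mass to sets of dimension less than $d$ is a countable sum of measures $\lambda$ of finite $(d-\epsilon)$-energy. For these, $\int|\hat\lambda(\zeta)|^2|\zeta|^{-\epsilon}d\zeta<\infty$; see [15]. Convolving each $\lambda$ with the conditional law of $Y_2$ gives a square-integrable Fourier transform. Thus $Y$ has a density given $\omega$, and hence a density. ∎
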